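# Generalized Convexity and Convex Coordinates in Vector Optimization: Sharp Bounds on the Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine for how many objectives KT-invexity and KT-pseudoinvexity amount to convexity in other coordinates. The problems considered are smooth, are posed on a connected open set, have objectives with compact sublevel sets, and satisfy a rank condition and a second-order nondegeneracy condition at their stationary points. With at most two objectives, every such KT-invex problem becomes convex after one global diffeomorphism. With at most three objectives, every such problem whose subproblems are all KT-pseudoinvex becomes convex after one diffeomorphism and an exponential rescaling of the objectives. Both bounds are sharp. We give an explicit KT-invex problem of this class with three objectives which no substitution makes convex, and we construct one with four objectives which no continuous substitution makes even quasiconvex.

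**Mathematics Subject Classifications:** 90C29; 26B25

**Key words:** Convex transformability, Invexity, Quasiconvexity, Vector optimization

## 1. Introduction

Let $f_1,\dots,f_p$ be smooth functions on a connected open set $S\subset R^n$. We study the *Vector Optimization Problem* (VOP)

$$\min\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to }x\in S.$$

Hanson [8] observed that the Kuhn–Tucker conditions are sufficient for optimality as soon as there is a map $\eta$ with

$$f_j(x)-f_j(x_0)\geqq f_j'(x_0)\,\eta(x,x_0)\qquad(j=1,\dots,p).\tag{1.1}$$

Craven [4] called this property invexity, for "invariant convexity", because it holds whenever a single diffeomorphism makes all the $f_j$ convex. Martin [12] found the exact condition under which all Kuhn–Tucker points of a scalar program are minimizers. Osuna-Gómez et al. [13] treated vector problems, and Sach, Kim and Lee [14] treated locally Lipschitz data. Two notions emerge from this work: KT-invexity, and the weaker KT-pseudoinvexity, which is unaffected by increasing rescalings of the objectives. It is shown in [14] that they coincide for $p=1$ and differ for $p>1$.

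These results leave open whether the two classes contain anything other than convex problems written in other variables and other scales. Degenerate examples are easy to give: $x_1^2x_2^2$ is invex, and its set of minimizers is not homeomorphic to a convex set. The question of substance therefore concerns nondegenerate problems.

For one function the answer is known. A function with compact sublevel sets and a single, nondegenerate stationary point is a quadratic in suitable global coordinates; see [3, 16] for recent and more general results. For several functions, the papers [5, 6, 9] study convex transformable problems and their relation to invexity. Exponential or power rescalings convexify a smooth Pareto front under suitable assumptions [11], though not every front can be convexified [10]. These last two results concern the objective space and give no coordinates on $S$. Hamada et al. [7] describe the Pareto sets of strongly convex problems and ask for transformations into that class. To our knowledge, it has not been determined when several nondegenerate objectives admit common convex coordinates.

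In this paper we settle how the answer depends on $p$. We assume that the objectives have compact sublevel sets and that $f'$ has rank $p-1$ at stationary points, and we impose the nondegeneracy conditions of Definition 2.2. We then prove the following.

1. For $p\leqq2$, KT-invexity is equivalent to convexity after a diffeomorphism. This fails for all $p\geqq3$ and $n\geqq p-1$.
2. For $p\leqq3$, KT-pseudoinvexity of all subproblems is equivalent to convexity after a diffeomorphism and an exponential rescaling. This fails for all $p\geqq4$ and $n\geqq p-1$, even for KT-invex problems, and even if homeomorphisms and arbitrary increasing rescalings are allowed.

The positive results use smoothness and are not claimed for Lipschitz data. Inequality constraints are covered only by counting them among the $p$ functions (Corollary 5.1).

Section 2 contains the definitions and their second-order reformulations. Section 3 shows that convex coordinates around the stationary set extend to all of $S$. Section 4 proves the first statement above. Sections 5 and 6 prove the positive and the negative parts of the second.

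## 2. Preliminaries

Smooth means $C^\infty$. We write $e=(1,\dots,1)\in R^p$, $\Delta=\{\mu\geqq0:\mu\cdot e=1\}$, and $\Pi$ for the orthogonal projection of $R^p$ onto $e^\perp$. The following assumption is in force throughout.

**(A)** The set $S$ is open and connected, and each $f_j$ is smooth and has compact sublevel sets.

We call $(x,\mu)\in S\times\Delta$ a *stationary pair*, and $x$ a *stationary point*, if $\sum_j\mu_j\nabla f_j(x)=0$. The set of stationary points is denoted by $\Sigma$. For a stationary pair we put

$$Q(x,\mu)=\sum_j\mu_j\nabla^2f_j(x),\qquad N(x,\mu)=\{\xi: f_j'(x)\xi=0\text{ whenever }\mu_j>0\}.$$

A point $x_0$ is *weakly efficient* if no $x\in S$ satisfies $f_j(x)<f_j(x_0)$ for all $j$. A *subproblem* is obtained by keeping a nonempty subfamily of the objectives, possibly all of them.

**DEFINITION 2.1.** Problem (VOP) is *KT-invex* if (1.1) holds for some $\eta:S\times S\to R^n$. It is *KT-pseudoinvex* if there is $\eta$ such that $f(x)<f(x_0)$ implies $f'(x_0)\eta(x,x_0)<0$, both inequalities being componentwise.

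By Farkas' lemma, (VOP) is KT-invex if and only if $x$ minimizes $\mu\cdot f$ for every stationary pair $(x,\mu)$. By [14, Theorem 5.1], it is KT-pseudoinvex if and only if every stationary point is weakly efficient.

**DEFINITION 2.2.** Problem (VOP) is *regular* if $f'(x)$ has rank $p-1$ for all $x\in\Sigma$. It is *nondegenerate* if $Q(x,\mu)$ is nonsingular at every stationary pair. It is *weakly nondegenerate* if the restriction of the form $Q(x,\mu)$ to $N(x,\mu)$ is nonsingular at every stationary pair.

Regularity is the rank assumption of Smale [15]; see [7] for its genericity when $n\geqq2p-3$.

A function is *strongly convex at a point* if its Hessian there is positive definite. It is *strongly quasiconvex at a point* if its Hessian there is positive definite on the kernel of its derivative.

We use a standard form of Finsler's lemma:

**(F)** Let $A$ and $B$ be symmetric matrices depending continuously on a point of a compact space, with $B$ positive semidefinite and $A$ positive definite on $\ker B$. Then $A+rB$ is everywhere positive definite for all large $r$.

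In particular, if $\varphi$ is strongly quasiconvex at each point of a compact set, then $e^{r\varphi}$ is strongly convex there for large $r$ (compare [1]). We write $e^{rf}=(e^{rf_1},\dots,e^{rf_p})$.

**PROPOSITION 2.1.** *Problem (VOP) is KT-invex and nondegenerate if and only if $Q$ is positive definite at every stationary pair. In this case $\mu\cdot f$ has exactly one stationary point $x(\mu)$ for each $\mu\in\Delta$.*

*Proof.* Necessity is clear. Conversely, suppose that every stationary point of $\mu\cdot f$ is a nondegenerate local minimizer. Since the sublevel sets are compact, every trajectory of the negative gradient flow converges to one of these points. Their basins are open and disjoint, and $S$ is connected. So there is exactly one such point, and it is the global minimizer. □

**PROPOSITION 2.2.** *Consider the following statements:*

(a) *(VOP) is weakly nondegenerate and all its subproblems are KT-pseudoinvex.*

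(b) *$\Sigma$ is compact and $Q$ is positive definite on $N$ at every stationary pair.*

(c) *For some $r>0$, the problem with objectives $e^{rf}$ is KT-invex and nondegenerate.*

*Then* (b) ⇒ (c) ⇒ (a). *If (VOP) is regular, then* (a) ⇒ (b).

*Proof.* Stationary pairs $(x,\mu)$ of $f$ correspond to stationary pairs $(x,\nu)$ of $e^{rf}$, with $\nu_j$ proportional to $\mu_je^{-rf_j(x)}$. The Hessian of $\nu\cdot e^{rf}$ at $x$ is a positive multiple of

$$Q(x,\mu)+r\sum_j\mu_j\nabla f_j(x)\nabla f_j(x)^T.\tag{2.1}$$

Hence (b) ⇒ (c) follows from (F) and Proposition 2.1.

Under (c), the matrix (2.1) is positive definite, so $Q$ is positive definite on $N$. A stationary point of a subproblem minimizes a weighted sum of the corresponding $e^{rf_j}$, so it is weakly efficient for that subproblem. This gives (a).

Assume (a) and regularity, and fix $x^0\in S$. Every $x\in\Sigma$ is weakly efficient, so $f_j(x)\leqq f_j(x^0)$ for some $j$. Thus the closed set $\Sigma$ is compact.

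Let $(x,\mu)$ be stationary and $I=\{j:\mu_j>0\}$. Suppose that $Q(\xi,\xi)<0$ for some $\xi\in N$. By regularity, the range of $(f_j'(x))_{j\in I}$ is the hyperplane orthogonal to $(\mu_j)_{j\in I}$. So there is $\zeta$ with

$$f_j'(x)\zeta+f_j''(x)(\xi,\xi)=Q(\xi,\xi)\qquad(j\in I).$$

All $f_j$ with $j\in I$ then decrease along $x+t\xi+t^2\zeta/2$, which contradicts weak efficiency for the subproblem $I$. Thus $Q$ is positive semidefinite and nonsingular on $N$. □

## 3. Local Coordinates and Their Extension

The first proposition describes the problem near $\Sigma$. It is a version of the fold normal form (see [7, 15]).

**PROPOSITION 3.1.** *Let (VOP) be KT-invex and nondegenerate. Then $x(\cdot)$ extends smoothly to a convex open neighbourhood $\Omega$ of $\Delta$ in its affine hull, and $\gamma=f\circ x$ satisfies*

$$\mu\cdot\gamma'(\mu)\delta=0,\qquad\delta\cdot\gamma'(\mu)\delta\leqq0\qquad(\mu\in\Omega,\ \delta\in e^\perp).\tag{3.1}$$

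*If (VOP) is also regular, then $\Omega$ can be chosen so that the inequality is strict for $\delta\ne0$. In that case there is a smooth embedding $E$ into $S$ of a neighbourhood of $\Delta\times\{0\}$ in $\Omega\times R^{n-p+1}$ such that*

$$E(\mu,0)=x(\mu),\qquad f(E(\mu,y))=\gamma(\mu)+|y|^2e.\tag{3.2}$$

*Proof.* The implicit function theorem extends $x(\cdot)$ as a solution of $f'(x(\mu))^T\mu=0$, with $Q$ positive definite. Differentiation gives $Qx'(\mu)\delta=-f'^T\delta$, whence

$$\delta\cdot\gamma'(\mu)\delta=-(f'^T\delta)\cdot Q^{-1}(f'^T\delta).$$

This proves (3.1). In the regular case the kernel of $f'^T$ is spanned by $\mu\notin e^\perp$, so the inequality is strict for $\mu$ near $\Delta$. Then $-\Pi\gamma$ is strictly monotone with invertible derivative, and $\Pi\gamma$ is a diffeomorphism of $\Omega$ onto an open subset of $e^\perp$.

Since $\Omega$ is contractible, there is a smooth family of isomorphisms $B(\mu)$ from $R^{n-p+1}$ onto $\ker\Pi f'(x(\mu))$. The map $(\mu,y)\mapsto x(\mu)+B(\mu)y$ gives coordinates near $\Sigma$. Replace the coordinate $\mu$ by $(\Pi\gamma)^{-1}\Pi f$, which agrees with it on $y=0$. In the new coordinates

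$$f=\gamma(\mu)+\rho(\mu,y)e,\qquad\rho=\mu\cdot(f-\gamma(\mu)).$$

For fixed $\mu$, the function $\rho$ has a nondegenerate minimum, equal to $0$, at $y=0$. So $\rho=y\cdot M(\mu,y)y$ with $M$ smooth and positive definite near $y=0$. Replacing $y$ by $M^{1/2}y$ gives (3.2). □

Suppose that a map $\gamma$ satisfies (3.1) strictly. For $\lambda\in\Delta$ we have $\lambda\cdot\gamma'(\mu)=(\lambda-\mu)\cdot\gamma'(\mu)$. It follows that

$$\lambda\cdot\gamma'(\mu)(\lambda-\mu)<0\quad(\mu\ne\lambda),\qquad(\lambda\cdot\gamma)''(\lambda)\text{ is positive definite}.\tag{3.3}$$

In particular, $\lambda$ is the unique minimizer of $\lambda\cdot\gamma$ on $\Omega$.

The next proposition holds for any number of objectives.

**PROPOSITION 3.2.** *Let $C\subset R^n$ be compact and convex, and let $\psi$ be a smooth embedding of a neighbourhood of $C$ into $S$ with $\Sigma\subset\psi(C)$. Suppose that all $f_j\circ\psi$ are strongly convex at each point of $C$. Then there is a diffeomorphism $\Phi$ of a bounded open convex set $D$ onto $S$ such that all $f_j\circ\Phi$ are strongly convex at each point of $D$.*

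*Proof.* Choose a smooth convex body $B$ with positively curved boundary and $C\subset\operatorname{int}B$. Take it so close to $C$ that the $f_j\circ\psi$ are defined and strongly convex on $B$. Let $\nu$ be the outer normal at a point $\theta\in\partial B$.

There is no relation $\sum\mu_j\nabla(f_j\circ\psi)(\theta)+\alpha\nu=0$ with $\mu\in\Delta$ and $\alpha\geqq0$. Indeed, $\theta$ would then be the unique minimizer of $\mu\cdot f\circ\psi$ on $B$, whereas $\mu\cdot f$ attains its minimum in $\Sigma\subset\psi(C)$.

Gordan's theorem and a partition of unity now give a vector field $X$ on $S\setminus\Sigma$ which points out of $\psi(B)$ along its boundary and satisfies $Xf_j>0$ for all $j$. Normalize it by $Xf_1=1$, and let $X^s$ be its flow. By (A), trajectories outside $\psi(B)$ exist for all positive times and reach $\psi(\partial B)$ in finite negative time. Thus $(\theta,s)\mapsto X^s\psi(\theta)$ is a diffeomorphism of $\partial B\times[0,\infty)$ onto $S\setminus\psi(\operatorname{int}B)$.

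On a thin outer collar $0\leqq t\leqq t_0$ of $\partial B$, define $\theta(z)$ and $t(z)$ by $\psi(z)=X^{t(z)}\psi(\theta(z))$. For small $t_0$, the Hessian $\nabla^2t$ is positive definite on $\ker dt$ throughout the collar.

We shall choose a smooth function $v(s)\geqq0$, vanishing near $0$, such that

$$t_1:=\int_0^\infty\frac{ds}{1+v(s)}\leqq t_0.$$

Let $h:[0,t_1)\to[0,\infty)$ solve $h'=1+v(h)$ with $h(0)=0$. Put $D=B\cup\{0<t<t_1\}$ and

$$\Phi=\psi\ \text{ on }B,\qquad\Phi(z)=X^{h(t(z))}\psi(\theta(z))\ \text{ on }D\setminus B.$$

This is a diffeomorphism onto $S$. The set $D$ is connected and has positively curved boundary, so it is convex.

Fix $j$ and let $F(z,s)=f_j(X^s\psi(\theta(z)))$, so that $F_s>0$. At $s=h(t(z))$ the chain rule gives the identity of quadratic forms

$$\nabla^2(f_j\circ\Phi)=A+vM+\big[F_sv'(1+v)+(2v+v^2)F_{ss}\big]dt^2,$$

where

$$M=F_s\nabla^2t+2F_{zs}\,dt,\qquad A=F_{zz}+M+F_{ss}\,dt^2.$$

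The forms $A$ and $M$ depend on $(z,s)$ but not on $v$, and $M$ is positive definite on $\ker dt$. By (F) there are smooth positive functions $m(s)$ and $c(s)$ such that, for all $j$ and all $z$ in the collar,

$$M+cF_s\,dt^2\geqq mI,\qquad2|F_{ss}|\leqq cF_s.$$

Consequently

$$\nabla^2(f_j\circ\Phi)\geqq A+vmI+F_s(1+v)(v'-2cv)\,dt^2.\tag{3.4}$$

At $t=s=0$ we have $A=\nabla^2(f_j\circ\psi)$. So there is $s_1\in(0,t_0/2]$ such that $A$ is positive definite for $0\leqq t\leqq s\leqq s_1$. Take

$$v(s)=v_0(s)\exp\Big(2\int_0^sc\Big),$$

where $v_0$ is smooth, nondecreasing and zero near $0$. Choose $v_0$ so large on $[s_1,\infty)$ that $vm>\|A\|$ there and $\int_{s_1}^\infty ds/(1+v)\leqq t_0/2$. Then $t_1\leqq t_0$ and $v'\geqq2cv$. Since $h(t)\geqq t$, the right side of (3.4) is positive definite. □

## 4. KT-Invex Problems

**THEOREM 4.1.** *For a regular Problem (VOP) with $p\leqq2$, the following statements are equivalent:*

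(a) *(VOP) is KT-invex and nondegenerate.*

(b) *There is a diffeomorphism $\Phi$ of a bounded open convex set onto $S$ such that all $f_j\circ\Phi$ are strongly convex at every point.*

*Proof.* The Hessian at a stationary point transforms as a quadratic form, so (b) ⇒ (a) follows from Proposition 2.1.

Assume (a). In (3.2), use $z=\Pi\gamma(\mu)$ as a coordinate in place of $\mu$. Then $\gamma=z+\varphi(z)e$ for a scalar function $\varphi$, and

$$f=z+(\varphi(z)+|y|^2)e.$$

By (3.3), $\varphi$ is strongly convex at each point of $\Pi\gamma(\Delta)$. Hence every $f_j$ is strongly convex at each point of $C=\Pi\gamma(\Delta)\times\{0\}$. For $p\leqq2$ the set $C$ is a segment or a point, so Proposition 3.2 applies. □

**REMARK 4.1.** Regularity can be omitted from Theorem 4.1. If it fails and (a) holds, then $p=2$ and $f'(x_0)=0$ at some point. In that case $\Sigma=\{x_0\}$, and we may take $C=\{x_0\}$ in Proposition 3.2.

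The proof used $p\leqq2$ only to know that $\Pi\gamma(\Delta)$ is convex. No other choice of coordinates removes this restriction.

**THEOREM 4.2.** *Let $p\geqq3$ and $n\geqq p-1$. Let $d_1,d_2,d_3\in R^n$ be unit vectors with sum zero, and let $\rho>0$ satisfy $\cosh\rho=25$. Put $b_j=(\tanh\rho)\,d_j$ for $j\leqq3$, and complete these to affinely independent points $b_1,\dots,b_p$ of the open unit ball. Then the problem on $S=R^n$ with objectives*

$$f_j(x)=\log\Big(\sqrt{1+|x|^2}-b_j\cdot x\Big)$$

*is regular, nondegenerate and KT-invex. There is no map $\Phi$ from a convex set to $R^n$, with image containing $\Sigma$, for which $f_1\circ\Phi$, $f_2\circ\Phi$ and $f_3\circ\Phi$ are all convex.*

*Proof.* Assumption (A) is clear. Identify $R^n$ with the hyperboloid $x_0=\sqrt{1+|x|^2}$ in $R^{n+1}$, and put $\ell_j=x_0-b_j\cdot x$. These $p$ linear forms are independent. Their restrictions to a tangent hyperplane therefore have rank at least $p-1$, which gives regularity.

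Through each point of the hyperboloid, in each direction, passes a curve $t\mapsto e^tw_++e^{-t}w_-$ lying in it, with $w_\pm$ on the cone $x_0=|x|>0$. Along this curve $f_j=\log(\alpha_je^t+\beta_je^{-t})$ with $\alpha_j,\beta_j>0$, and this function has a positive second derivative. So $Q$ is positive definite at stationary pairs, and Proposition 2.1 applies.

For $j\leqq3$ the minimizer of $f_j$ is $a_j=(\sinh\rho)\,d_j$, and

$$\ell_j(a_j)=\tfrac1{25},\qquad\ell_i(a_j)\leqq\tfrac{75}2\quad(i\leqq3).$$

At every point we also have

$$\ell_1+\ell_2+\ell_3=3x_0\geqq3,\qquad\ell_1\leqq2x_0\leqq2(\ell_2+\ell_3).\tag{4.1}$$

Suppose that $\Phi$ exists, and choose $A_j$ with $\Phi(A_j)=a_j$. At the image of $(A_2+A_3)/2$, convexity gives $\ell_2,\ell_3\leqq\sqrt{3/2}$. By (4.1), $\ell_1\leqq\sqrt{24}$ there. At the image of $(A_1+A_2+A_3)/3$, convexity now gives $\ell_1^3\leqq24/25$. By symmetry, $\ell_1$, $\ell_2$ and $\ell_3$ are all less than $1$ at this point, contrary to (4.1). □

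## 5. KT-Pseudoinvex Problems with Three Objectives

When the objectives may be rescaled, a third objective can be accommodated. The main step takes place on the triangle $\Delta$.

**PROPOSITION 5.1.** *Let $p=3$, and let $u:\Omega\to R^3$ be a smooth map satisfying (3.1) with strict inequality for $\delta\ne0$. Then there is a smooth embedding $\Lambda$ of a neighbourhood of $\Delta$ into the plane such that $\Lambda(\Delta)$ is convex and all $u_j\circ\Lambda^{-1}$ are strongly quasiconvex at each point of $\Lambda(\Delta)$.*

*Proof.* Let $v_j$ be the vertices of $\Delta$, and let $\Gamma_j=\{\mu\in\Delta:\mu_j=0\}$ be its edges. The following facts, and those obtained by permuting indices, follow from (3.1) and (3.3).

(i) On the edge from $v_1$ to $v_2$, the function $u_1$ increases and $u_2$ decreases. The derivative of $u_1$ along this edge vanishes only at $v_1$.

(ii) Where $\mu_2>0$, the pair $(u_1,u_3)$ is a local coordinate system. In it, $u_2$ is strongly convex, with gradient $-(\mu_1,\mu_3)/\mu_2$. In particular, along $\Gamma_1$ the vector $-\partial/\partial u_1$ points into $\Delta$ and annihilates $u_2$ and $u_3$.

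Strong quasiconvexity and convexity of a boundary are preserved by projective changes of coordinates, and we make such changes freely.

*Step 1: a centre of projection.* We find $c\in R^3$ and points $b_j$ in the relative interior of $\Gamma_j$ such that $u_i(b_j)=c_i$ for $i\ne j$. A similar configuration occurs in three-person bargaining [2].

We may assume that $u_1(v_2)\leqq u_1(v_3)$. For $c_1\in[u_1(v_1),u_1(v_2)]$, let $b_3\in\Gamma_3$ and $b_2\in\Gamma_2$ be the points where $u_1=c_1$. Put $c_2=u_2(b_3)$ and $c_3=u_3(b_2)$. Let $b_1$ minimize $\max(u_2-c_2,u_3-c_3)$ on $\Gamma_1$, and let $G$ be the minimum value. It depends continuously on $c_1$. By (i), we have $G=u_j(b_1)-c_j$ whenever the $j$th coordinate of $b_1$ is positive.

If $c_1=u_1(v_1)$, then $c=u(v_1)$, and $G=b_1\cdot(u(b_1)-u(v_1))<0$.

If $c_1=u_1(v_2)$, then $u_2>c_2$ except at $v_2$. Moreover $b_2\cdot u(b_2)<b_2\cdot u(v_2)$ gives $u_3(v_2)>c_3$. So $G>0$ in this case.

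Hence $G=0$ for some intermediate $c_1$. The points $b_2$ and $b_3$ are then interior to their edges, so $c_j>u_j(v_j)$ for $j=2,3$. Therefore $b_1$ is not a vertex, and $u_j(b_1)=c_j$ for $j=2,3$.

Subtracting constants, we assume that $c=0$. Then $b_j\cdot u\geqq0$ on $\Delta$, with equality only at $b_j$. It follows that $u_j(b_j)>0$, and that at a point of $\Delta$ where one $u_j$ is negative the other two are positive. Also $u_j\geqq0$ on $\Gamma_j$, because $\mu\cdot u(\mu)\leqq\mu\cdot u(b_j)=0$ there.

*Step 2: the central chart.* Fix a smooth convex function $H$ with $H(s)=e^s/4$ for $s\leqq0$ and $H(s)=s$ for $s\geqq1$. For $K>0$ put

$$h(s)=H(Ks)/K,\qquad\ell=(h(u_1),h(u_2),h(u_3)),\qquad\Lambda_0=\ell/(e\cdot\ell).$$

For every $\varepsilon>0$ we have

$$h'(s)/h(s)\geqq\min(K/4,1/\varepsilon)\qquad(s\leqq\varepsilon).\tag{5.1}$$

Fix $\mu\in\Delta$ and put $\nu_j=\mu_j/h'(u_j(\mu))$. At $\mu$, the function $\nu\cdot\ell$ is positive, is stationary, and has positive definite Hessian. Since $\ell'$ has rank two, $\Lambda_0$ is an immersion at $\mu$.

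Along a regular curve through $\mu$ which $\Lambda_0$ maps into a line, $\ell$ stays in a plane through the origin. Thus $\ddot\ell=\alpha\ell+\beta\dot\ell$ at $\mu$, and multiplication by $\nu$ shows that $\alpha>0$. So $\dot\ell_j=0$ implies $\ddot\ell_j>0$. Hence all $u_j$ are strongly quasiconvex in the chart $\Lambda_0$.

Next we show that the boundary is convex near $b_1$. Put $k=1/u_1$. Along $\Gamma_1$, at the point $\mu=b_1$, we have

$$\mu_2\dot u_2+\mu_3\dot u_3=0,\qquad\mu_2\ddot u_2+\mu_3\ddot u_3>0.$$

A change of parameter adds an arbitrary multiple of $\dot u$ to $\ddot u$. We can therefore arrange that $\ddot u_jk+2\dot u_j\dot k>0$ at $b_1$ for both $j=2$ and $j=3$. Now

$$(h(u_j)k)^{\cdot}=h'\dot u_jk+h\dot k,\qquad(h(u_j)k)^{\cdot\cdot}\geqq h'(\ddot u_jk+2\dot u_j\dot k)+h\ddot k.$$

By (5.1), there is an arc $I_1\subset\Gamma_1$ around $b_1$, independent of $K$, on which the following holds for all large $K$. We have $\ell_1=u_1$, the two functions $\ell_2/\ell_1$ and $\ell_3/\ell_1$ have positive second derivatives, and one of them increases while the other decreases.

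In these two projective coordinates, $I_1$ is the graph of a convex decreasing function. By (ii), $\Delta$ lies above it. We choose $I_2$ and $I_3$ in the same way.

*Step 3: the three corners.* Away from the arcs $I_j$ the boundary need not be convex, and the chart must be modified. Take $\delta>0$ so small that $u_j(v_j)<-3\delta$ for all $j$, and that every point of $\partial\Delta$ with $\min_ju_j\geqq-2\delta$ lies in some $I_j$. The sets

$$L_j=\{\mu\in\Delta:u_j\leqq-\delta\}$$

are disjoint. We treat $L=L_2$; the other two are treated in the same way.

On $L$ we have $u_1,u_3,\mu_2>0$. For large $K$, the chart $\Lambda_0$ is projectively equivalent on $L$ to $(w_0,\ell_2k_0)$, where

$$w_0=\frac{u_1}{u_1+u_3},\qquad k_0=\frac1{u_1+u_3},\qquad\ell_2=\frac{e^{Ku_2}}{4K}.$$

We replace $w_0$ and $k_0$ by functions $w$ and $k$ which do not depend on $K$.

The field $T_0=-u_1\,\partial/\partial u_1-u_3\,\partial/\partial u_3$ annihilates $w_0$, and by (ii) it points into $\Delta$ at $b_1$ and $b_3$. If $\delta$ is small, it therefore points into $\Delta$ at all points of $\partial\Delta$ in the strip $L'=L\cap\{u_2\geqq-3\delta\}$.

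There is a smooth field $T$ near $L$, equal to $T_0$ near $L'$, such that $Tu_1<0$, $Tu_3<0$, and $T$ points strictly into $\Delta$ along $L\cap\partial\Delta$. These conditions are open and convex, so it suffices to satisfy them at each point. On the open edges they can be met by (ii). At $v_2$ we need a vector $T<0$ with $MT<0$, where $M$ is the positive definite Hessian in (ii); Gordan's theorem provides one. From $\mu\cdot Tu=0$ we get $Tu_2>0$ on $L\setminus\{v_2\}$.

Every trajectory of $T$ starting in $L$ stays in $\Delta$ until it crosses $\{u_2=-\delta\}$ transversally. It does so in finite time, because $Tu_1<0$ on the compact set $L$. Let $w$ be the value of $w_0$ at the crossing point. Then $w$ is smooth near $L$, and

$$0<w<1,\qquad dw\ne0,\qquad Tw=0,\qquad w=w_0\text{ near }L'.$$

Curves transversal to $T$ will be parametrized by $w$. In the rest of this step, primes denote derivatives with respect to $w$.

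Put $t=-u_1-u_3$. Since $Tt>0$, the pair $(w,t)$ is a local coordinate system. In it, $u_2$ is strongly convex near its minimizer $v_2$. So $t''<0$ along the level curves of $u_2$ at points of $L\setminus\{v_2\}$ near $v_2$. On the rest of $L$, $t''$ is bounded. For small $\sigma>0$, the function

$$k_1=2-w^2+\sigma t$$

is therefore positive, satisfies $Tk_1>0$, and has $k_1''<0$ along all level curves of $u_2$ in $L\setminus\{v_2\}$.

In $L'$ we also have $k_0''<0$ along these curves. This is the strong quasiconvexity of $u_2$ in the chart $(w_0,\ell_2k_0)$, since $T_0$ increases both $u_2$ and $\ell_2k_0$. Let

$$k=\beta(u_2)k_0+(1-\beta(u_2))k_1,$$

where $\beta$ is smooth with values in $[0,1]$, vanishes on $(-\infty,-3\delta]$, and equals $1$ near $[-2\delta,\infty)$. Then $k>0$, $Tk(v_2)>0$, and $k''<0$ along the level curves of $u_2$.

Put $\tau=\ell_2k$. For large $K$,

$$T\log\tau=K\,Tu_2+T\log k>0\quad\text{on }L.$$

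So $(w,\tau)$ is a local chart in which $T$ points upwards. We verify the required properties in this chart.

A level curve of $u_2$ is the graph of a positive multiple of $k$, and the sublevel set lies below it. Hence $u_2$ is strongly quasiconvex on $L\setminus\{v_2\}$. At $v_2$ it has a nondegenerate minimum.

The level curves of $u_1$ and $u_3$, and the edges $\Gamma_1$ and $\Gamma_3$, are transversal to $T$. The corresponding sublevel sets, and $\Delta$ itself, lie above them. Along each of these curves,

$$\tau''/\tau=Ku_2''+(\log k)''+\big(Ku_2'+(\log k)'\big)^2.\tag{5.2}$$

On each of them, $u_2'=0$ implies $u_2''>0$. For the level curves this follows from (ii). On the edges, $u_2'$ vanishes only at $v_2$, by (i). By compactness of $L$, the quantity (5.2) is positive everywhere once $K$ is large. Thus $u_1$ and $u_3$ are strongly quasiconvex, and the boundary is convex, throughout $L$.

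*Step 4: conclusion.* Fix $K$ large enough for all the preceding steps. Near $L_2$ define

$$\Lambda=\frac{(w,\tau,1-w)}{1+\tau}.$$

Define $\Lambda$ similarly near $L_1$ and $L_3$, and put $\Lambda=\Lambda_0$ elsewhere. The definitions agree where $-2\delta\leqq u_j\leqq-\delta$. So $\Lambda$ is an immersion of a neighbourhood of $\Delta$, and it makes all $u_j$ strongly quasiconvex on $\Delta$.

Orient the plane so that $\Lambda$ preserves orientation. The closed curve $\Lambda(\partial\Delta)$ has positive curvature and three convex corners. By the Gauss–Bonnet formula for the pulled-back flat metric, its total turning is $2\pi$. It is therefore a simple convex curve.

The number of preimages in $\Delta$ of a point off this curve equals the winding number, which is one inside and zero outside. Since $\Lambda$ is open, no interior point of $\Delta$ maps to the curve. Thus $\Lambda$ maps $\Delta$ bijectively onto a convex set, and it embeds a neighbourhood of $\Delta$. □

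**THEOREM 5.1.** *For a regular Problem (VOP) with $p\leqq3$, the following statements are equivalent:*

(a) *(VOP) is weakly nondegenerate and all its subproblems are KT-pseudoinvex.*

(b) *$\Sigma$ is compact and $Q$ is positive definite on $N$ at every stationary pair.*

(c) *There are $r>0$ and a diffeomorphism $\Phi$ of a bounded open convex set onto $S$ such that all $e^{rf_j}\circ\Phi$ are strongly convex at every point.*

*Proof.* Propositions 2.1 and 2.2 give (c) ⇒ (a) ⇔ (b).

Assume (b), and choose $r_0$ such that the problem with objectives $e^{r_0f}$ is KT-invex and nondegenerate. This problem is regular. For $p\leqq2$, Theorem 4.1 finishes the proof.

For $p=3$, apply Proposition 3.1 to $e^{r_0f}$, and then apply Proposition 5.1 to the resulting map $\gamma$. Put

$$C=\Lambda(\Delta)\times\{0\},\qquad\psi(z,y)=E(\Lambda^{-1}(z),y).$$

By (3.2), the functions $e^{r_0f_j}\circ\psi$ are strongly quasiconvex at each point of $C$, and hence so are the $f_j\circ\psi$. By (F), the $e^{rf_j}\circ\psi$ are strongly convex on $C$ for large $r$. Since $\psi(C)=\Sigma$, Proposition 3.2 applied to $e^{rf}$ gives (c). □

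The theorem applies to a constrained problem when objectives and constraints are taken together.

**COROLLARY 5.1.** *Let $f:S\to R^p$ and $g:S\to R^m$, with $p+m\leqq3$. Suppose that the family $(f,g)$ satisfies* (A), *is regular, and has property* (a) *of Theorem 5.1. Then there are $r$ and $\Phi$ such that, for every $b\in R^m$, the problem of minimizing $f$ subject to $g\leqq b$ is equivalent to the convex problem of minimizing $e^{rf}\circ\Phi$ subject to $e^{rg_i}\circ\Phi\leqq e^{rb_i}$ $(i=1,\dots,m)$.*

## 6. Problems with Four or More Objectives

**THEOREM 6.1.** *Let $p\geqq4$ and $n\geqq p-1$. There is a regular, nondegenerate, KT-invex Problem (VOP) on $S=R^n$ with the following property. If $\Phi$ is a continuous map from a convex subset of a Euclidean space to $R^n$, and its image contains $\Sigma$, then some $f_j\circ\Phi$ is not quasiconvex.*

Such a problem satisfies statements (a) and (b) of Theorem 5.1. Yet no homeomorphism and no strictly increasing rescalings make it convex.

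The theorem is related in spirit to Tancer's example of a good cover that cannot be represented by convex sets [17], but the obstruction is different. We first construct it in the plane, and then transfer it to a regular problem in $R^n$.

Choose smooth functions $\alpha,\sigma:R\to[0,1]$ as follows. The function $\alpha$ equals $1$ on $[0,\frac12]$, vanishes outside $[-5,5]$, and satisfies $|\alpha'|\leqq\frac12$. The function $\sigma$ is nondecreasing, vanishes on $(-\infty,0]$, and equals $1$ on $[\frac12,\infty)$. For $(x,y)\in R^2$ and $\varepsilon>0$ put

$$\xi_1(x,y)=x+20+\alpha(x+20)\,\sigma(y+20),\qquad\varphi_1=(\xi_1+20)^2+\varepsilon(y-2x)^2.$$

Define $\xi_j$ and $\varphi_j$ for $j=2,3,4$ by replacing $(x,y)$ with $(y,x)$, $(-x,-y)$ and $(-y,-x)$, respectively. Let

$$a_0=(-30,-30),\quad a_1=(-30,30),\quad a_2=(30,-30),\quad a_3=(30,30).$$

**LEMMA 6.1.** *For small $\varepsilon$, the map $\varphi=(\varphi_1,\dots,\varphi_4)$ satisfies* (A) *and statement* (b) *of Proposition 2.2, and $a_0,\dots,a_3$ are stationary points.*

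*Proof.* Assumption (A) is clear. At each $a_i$ the four gradients are close to positive multiples of $(1,0)$, $(0,1)$, $(-1,0)$ and $(0,-1)$. So $a_i$ is stationary.

Outside the half-strip $V=\{|x+20|\leqq5,\ y\geqq-20\}$, the function $\varphi_1$ is a strongly convex quadratic. We divide $V$ into three parts.

*The part $y\geqq40$.* Here $\partial_y\varphi_j>0$ for all four $j$, so there are no stationary points. By symmetry the same holds in the far parts of the other three half-strips. At distant points outside the half-strips, all $\varphi_j$ increase radially. Hence the stationary set is compact.

*The part $-19.5\leqq y\leqq40$.* Here $\varphi_1=q(x)+\varepsilon(y-2x)^2$ with $q'\geqq15$. The kernel of $\varphi_1'$ is spanned by a vector $(O(\varepsilon),1)$, on which the Hessian equals $2\varepsilon+O(\varepsilon^2)$. So $\varphi_1$ is strongly quasiconvex.

*The part $-20\leqq y\leqq-19.5$.* Here both components of $\nabla\varphi_1$ are positive. Moreover

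$$\partial_y\varphi_2>0,\qquad\partial_y\varphi_3=2\varepsilon(y-2x)>0,\qquad\partial_x\varphi_4=2\varepsilon(x-2y)>0.$$

So no gradient is a negative multiple of $\nabla\varphi_1$. At a stationary pair with $\mu_1>0$, the gradients with positive multipliers must therefore span the plane, and $N=\{0\}$.

By symmetry, at every stationary pair either $N=\{0\}$ or every $\varphi_j$ with $\mu_j>0$ is strongly quasiconvex. In both cases $Q$ is positive definite on $N$. □

From now on, $T$ is a tetrahedron with vertices $A_0,\dots,A_3$.

**LEMMA 6.2.** *There is $\delta>0$ for which the following is impossible: $z:T\to R^2$ is continuous with $z(A_i)=a_i$, and $\kappa_1,\dots,\kappa_4$ are continuous quasiconvex functions on $T$ with $|\kappa_j-\xi_j\circ z|\leqq\delta$.*

*Proof.* Suppose that $z=(x,y)$ and the $\kappa_j$ exist. The following values are within $\delta$ of $-10$: those of $\kappa_1$ at $A_0$ and $A_1$, and those of $\kappa_2$ at $A_0$ and $A_2$.

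We claim that the edge $A_1A_2$ contains a point $M$ with $\kappa_1(M)\leqq1$ and $\kappa_2(M)\leqq1$. Suppose not. For $Y\in A_1A_2$, let $R(Y)$ be the last point of the segment $A_0Y$ at which $\max(\kappa_1,\kappa_2)\leqq1$. This inequality defines a closed convex neighbourhood of $A_0$ in the triangle $A_0A_1A_2$. Hence $R$ is continuous, and $\max(\kappa_1,\kappa_2)=1$ at $R(Y)$.

At $R(A_1)$ we have $\kappa_1\leqq-10+\delta$ and $\kappa_2=1$, so $x-y\leqq-9$. In the same way, $x-y\geqq9$ at $R(A_2)$. As $Y$ moves from $A_1$ to $A_2$, the point $R(Y)$ therefore passes through a point $U$ with $x-y=-\frac12$, and later through a point $W$ with $x-y=\frac12$.

Along each line $x-y=\text{const}$, the function $\max(\xi_1,\xi_2)$ increases at rate at least $\frac12$. At $(-20,-19.5)$ we have $\xi_1=1$ and $\xi_2=\frac12$. So $z(U)$ is within $O(\delta)$ of this point, and similarly $z(W)$ is within $O(\delta)$ of $(-19.5,-20)$. For small $\delta$ this gives

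$$\kappa_1(U)=1>\kappa_1(W),\qquad\kappa_2(W)=1>\kappa_2(U).$$

By quasiconvexity,

$$U\notin\operatorname{co}\{A_0,A_1,W\},\qquad W\notin\operatorname{co}\{A_0,A_2,U\}.\tag{6.1}$$

Let $\rho_i$ be the ratio of the $i$th barycentric coordinate of $U$ to that of $W$, for $i=0,1,2$. The order of $U$ and $W$ means that $\rho_2<\rho_1$. So either $\rho_2$ is the smallest of the three ratios, or $\rho_1$ is the largest. In the first case $U\in\operatorname{co}\{A_0,A_1,W\}$, and in the second $W\in\operatorname{co}\{A_0,A_2,U\}$. Both contradict (6.1), and the claim follows.

The same argument in the triangle $A_3A_2A_1$ gives $M'\in A_1A_2$ with $\kappa_3(M')\leqq1$ and $\kappa_4(M')\leqq1$. If $M'$ lies between $A_1$ and $M$, then $\kappa_1(M')\leqq1$, which contradicts $\xi_1+\xi_3\geqq40$. If it lies between $M$ and $A_2$, then $\kappa_2(M')\leqq1$, which contradicts $\xi_2+\xi_4\geqq40$. □

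In higher dimensions a segment might avoid this obstruction by leaving the stationary set. The next lemma prevents this, using the fact that a quasiconvex function on a segment has variation at most twice its oscillation.

**LEMMA 6.3.** *Let $g:R^2\to R^p$ define a nondegenerate KT-invex problem for which $a_0,\dots,a_3$ are stationary. Let $n\geqq p-1$ and $0<\eta<1$. Then there are a regular, nondegenerate, KT-invex problem $f$ on $R^n$, a continuous map $\pi:R^n\to R^2$, and stationary points $x_i$ of $f$ with $\pi(x_i)=a_i$, having the following property. If $\Phi:T\to R^n$ is continuous, $\Phi(A_i)=x_i$, and all $f_j\circ\Phi$ are quasiconvex, then*

$$|f_j\circ\Phi-g_j\circ\pi\circ\Phi|\leqq11\eta\quad\text{on }T.$$

*Proof.* Let $\zeta(\mu)$, $\mu\in\Omega$, be the map supplied by Proposition 3.1 for $g$, so that $\zeta(\mu)$ minimizes $\mu\cdot g$ for $\mu\in\Delta$. Then

$$\gamma(\mu)=g(\zeta(\mu))-\eta\,\mu/|\mu|$$

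satisfies (3.1) strictly. Regard $\Omega\times R^{n-p+1}$ as an open subset of $R^n$. Choose in it a smooth convex body $B$ which contains $\Delta\times\{0\}$ in its interior and on which $|y|^2\leqq\eta$. Near $B$ put

$$f(\mu,y)=\gamma(\mu)+|y|^2e,$$

and on $B$ put $\pi(\mu,y)=\zeta(\mu)$.

For $\lambda\in\Delta$, (3.3) shows that $\lambda\cdot f$ has negative derivative in the direction $(\lambda-\mu,-y)$, unless $(\mu,y)=(\lambda,0)$. At that point it has a nondegenerate minimum, and $f'$ has rank $p-1$. On $\partial B$ the direction $(\lambda-\mu,-y)$ points strictly inwards.

By Gordan's theorem, there is therefore an outward field near $\partial B$ along which all $f_j$ increase. Blending it with a radial field and following the flow, we obtain coordinates $(\theta,t)\in\partial B\times[0,\infty)$ on $R^n\setminus\operatorname{int}B$, with $\partial_tf_j>0$ for small $t$.

For a large number $K$, define on $\partial B$

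$$w_j=f_j-f_p,\qquad Z_j=f_j+2\eta+\eta\sin(Kw_j).$$

Since $Z_j>f_j$, we can continue $f$ smoothly from a thin neighbourhood of $B$ to all of $R^n$ in such a way that

$$\partial_tf_j>0\quad(t\geqq0),\qquad f(\theta,t)=Z(\theta)+(t-1)e\quad(t\geqq1).$$

To do so, prescribe $\partial_tf_j$ on $[0,1]$ as a positive smooth function with the required integral. No new stationary points arise, and (A) holds. So the problem is regular, nondegenerate and KT-invex.

Put $\pi(\theta,t)=\pi(\theta)$, and choose $x_i\in\Delta\times\{0\}$ with $\pi(x_i)=a_i$. Let $H=\max(t-1,0)$ outside $B$, and $H=0$ on $B$. Then

$$|f_j-g_j\circ\pi|\leqq5\eta+H.\tag{6.2}$$

Let $\Phi$ be as in the statement. Each $f_j\circ\Phi$ lies between $\min f_j$ and $\max_if_j(x_i)$. Its variation on any segment in $T$ is therefore bounded independently of $K$.

Fix such a segment, and let $J$ be the closure of a component of its part where $H\circ\Phi>0$. On $J$ we have

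$$f_j-f_p=w_j(\theta)+\eta\sin(Kw_j(\theta)).$$

The variation of $w\mapsto w+\eta\sin Kw$ over an interval of length $d$ is at least $2\eta(Kd/\pi-2)-d$, where $\pi$ here denotes the number. So the oscillation of each $w_j(\theta)$ on $J$ tends to zero as $K\to\infty$, uniformly in $\Phi$ and $J$.

The vector $(w_j)$ determines the coordinate $\mu$ of $\theta$ in a uniformly continuous way, because $\Pi\gamma$ is injective and $B$ is compact. Fix $K$ so large that $Z_p=\gamma_p(\mu)+|y|^2+2\eta$ has oscillation at most $2\eta$ on every such $J$.

On $J$ the function $f_p=Z_p+H$ is quasiconvex. Each endpoint of $J$ either has $H=0$ or is an endpoint of the segment. Hence $H\circ\Phi$ exceeds the larger of its values at the ends of the segment by at most $2\eta$. Applying this to the edges, the faces and the interior of $T$ in turn gives $H\circ\Phi\leqq6\eta$. Together with (6.2), this proves the lemma. □

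*Proof of Theorem 6.1.* Let $\delta$ be given by Lemma 6.2. Fix $\varepsilon$ so small that Lemma 6.1 holds and

$$\big|\sqrt{\varphi_j}-20-\xi_j\big|\leqq\delta'\quad\text{on }[-31,31]^2,\qquad\text{where }\delta'=\min(\delta/2,1/3).$$

By Proposition 2.2 there is $r>0$ such that $g=e^{r\varphi}$ is KT-invex and nondegenerate. Repeat its last component until there are $p$ components. Let $f$, $\pi$ and $x_i$ be given by Lemma 6.3, with $\eta$ to be chosen small.

Suppose that a map $\Phi$ as in the theorem makes all $f_j\circ\Phi$ quasiconvex. After composing with an affine map, we may assume that $\Phi$ is defined on $T$ and that $\Phi(A_i)=x_i$. Put $z=\pi\circ\Phi$ and

$$\kappa_j=\big(r^{-1}\log\max(f_j\circ\Phi,1)\big)^{1/2}-20\qquad(j=1,\dots,4).$$

These functions are continuous and quasiconvex. The function of $f_j\circ\Phi$ used here is uniformly continuous. So if $\eta$ is small enough, depending only on $r$ and $\delta'$, Lemma 6.3 gives

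$$\big|\kappa_j-(\sqrt{\varphi_j\circ z}-20)\big|\leqq\delta'.$$

At the vertices of $T$, and hence on all of $T$, we have $\kappa_j\leqq50+2\delta'$. Since $\xi_j\leqq\sqrt{\varphi_j}-20$, it follows that $\xi_j\circ z\leqq51$ for all four $j$. Thus $z(T)\subset[-31,31]^2$, and therefore $|\kappa_j-\xi_j\circ z|\leqq\delta$. This contradicts Lemma 6.2. □

## References

1. Avriel, M. (1972), r-convex functions. *Mathematical Programming* 2, 309–323.
2. Binmore, K. (1985), Bargaining and coalitions. In: Roth, A.E. (ed.), *Game-Theoretic Models of Bargaining*, Cambridge University Press, 269–304.
3. Boumal, N., Criscitiello, C. and Rebjock, Q. (2026), Smooth, globally Polyak–Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972.
4. Craven, B.D. (1981), Invex functions and constrained local minima. *Bulletin of the Australian Mathematical Society* 24, 357–366.
5. Craven, B.D. (1999), Non-differentiable invex. *Proceedings of the Centre for Mathematics and its Applications* 36, Australian National University.
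6. Galewska, E. and Galewski, M. (2005), r-convex transformability in nonlinear programming problems. *Commentationes Mathematicae Universitatis Carolinae* 46, 555–565.
7. Hamada, N., Hayano, K., Ichiki, S., Kabata, Y. and Teramoto, H. (2020), Topology of Pareto sets of strongly convex problems. *SIAM Journal on Optimization* 30, 2659–2686.
8. Hanson, M.A. (1981), On sufficiency of the Kuhn–Tucker conditions. *Journal of Mathematical Analysis and Applications* 80, 545–550.
9. Hanson, M.A. and Mond, B. (1987), Convex transformable programming problems and invexity. *Journal of Information and Optimization Sciences* 8, 201–207.
10. Kannai, Y. and Mantel, R. (1978), Non-convexifiable Pareto sets. *Econometrica* 46, 571–575.
11. Li, D. (1996), Convexification of a noninferior frontier. *Journal of Optimization Theory and Applications* 88, 177–196.
12. Martin, D.H. (1985), The essence of invexity. *Journal of Optimization Theory and Applications* 47, 65–76.
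13. Osuna-Gómez, R., Beato-Moreno, A. and Rufián-Lizana, A. (1999), Generalized convexity in multiobjective programming. *Journal of Mathematical Analysis and Applications* 233, 205–220.
14. Sach, P.H., Kim, D.S. and Lee, G.M. (2005), Generalized convexity and nonsmooth problems of vector optimization. *Journal of Global Optimization* 31, 383–403.
15. Smale, S. (1973), Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In: Peixoto, M.M. (ed.), *Dynamical Systems*, Academic Press, 531–544.
16. Sontag, E.D. (2026), Smooth globally PLI functions are nonlinear least-squares, and so are their gradient-dominated cousins. arXiv:2608.08849.
17. Tancer, M. (2012), A counterexample to Wegner's conjecture on good covers. *Discrete and Computational Geometry* 47, 266–274.
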